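# Neighborhood lattices and the optimal encoding of vanishing partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph records all conditional independence statements of a nonsingular Gaussian vector only when the distribution is perfect. The neighborhood lattices of Amini, Aragam and Zhou always record them, but there may be exponentially many lattices. We determine how many bits are needed.

Let $G$ be a connected graph with $d$ nodes and $e$ edges, whose minimum degree tends to infinity or whose average degree grows faster than $\log^2 d$. The independence structures in the Gaussian graphical model of $G$ can be encoded in $(1+o(1))\,e\log_2K$ bits and, in the worst case, no fewer. Here $K$ is the number of neighborhood lattices of any one node in a perfect member of the model.

In particular, there are $2^{d^3/2+O(d^2\log d)}$ nonsingular Gaussian independence structures on $d$ variables. The same count holds for the lattice decompositions of a single node. Structures with at most $K$ lattices per node need $\Theta(d\log^2K)$ bits when $d\le K\le 2^{d-1}$. These results concern length and not decoding time. Under the generalized Riemann hypothesis, every structure also has an encoding of polynomial length with polynomial-time queries.

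## 1 Introduction

Much of multivariate statistics asks which variables are independent given which others. For a Gaussian vector $(X_1,\dots,X_d)$ there are $\binom d2 2^{d-2}$ statements saying that $X_i$ and $X_j$ are independent given $X_S$. A graph summarizes them in at most $\binom d2$ bits. The summary is exact when the distribution is perfect with respect to the graph. Otherwise, cancellations among paths create independences that the graph does not show.

Amini, Aragam and Zhou [AAZ17] sought an economical encoding of all these statements that does not rely on perfectness. They proved that the sets of regressors giving the same fit for $X_j$ form an interval, the *neighborhood lattice*. The list of these intervals determines every statement about $X_j$. The list is short under a strong sparsity assumption, but it already has $2^{d-1}$ entries for the center of a star. Storing a rational covariance matrix does not solve the problem either, since some structures have none [Boe21].

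This leaves a basic question: how short can an encoding of all the statements be? We answer it to first order for every connected graphical model that is not too sparse. The answer is the number of edges times the logarithm of the number of neighborhood lattices. Thus the lattices need not be listed, but their number measures how much information each edge can hide.

As in [AAZ17], only the Gram matrix of the variables matters. The results therefore apply to partial orthogonality of linearly independent vectors in any real Hilbert space.

### 1.1 Contributions of this work

- We find the optimal encoding length for the model of every connected graph whose minimum degree tends to infinity or whose average degree grows faster than $\log^2d$ (Theorem 1). The complete graph gives the number of all nonsingular Gaussian structures (Corollary 2).
- We show that the lattice decomposition of one node already carries as many bits, to first order, as the whole structure (Theorem 3).
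- We show that structures with at most $K$ lattices per node, where $d\le K\le2^{d-1}$, compress to $O(d\log^2K)$ bits, and that this order is optimal (Theorem 4).

Proposition 5 adds an efficiently decodable encoding of polynomial length. It is conditional on the generalized Riemann hypothesis and is a direct application of a theorem of Bürgisser.

### 1.2 Overview of the main results

Consider a graph in which two adjacent nodes $a,b$ are both joined to nodes $1,\dots,n$. Let the inverse covariance matrix be $I-X$, where
$$X_{ak}=X_{bk}=\varepsilon\,2^{(k-1)/2},\qquad X_{ab}=-\varepsilon^2t,$$
$\varepsilon$ is small, and $0<t<2^n$ is an integer. Marginalize a set $U\subset\{1,\dots,n\}$ and condition on the rest. Then $a$ and $b$ are independent exactly when $\sum_{k\in U}2^{k-1}=t$. The graph is the same for every $t$, but the independence structure reveals all $n$ binary digits of $t$.

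In a general graph, an edge can be tuned in this way to cancel the paths through one connected set. Connected sets correspond to the neighborhood lattices of a perfect distribution, so one edge can carry about $\log_2K$ bits. A dimension argument shows that edges cannot carry more on average.

The main difficulty is to make almost all edges do this at once. The cancellation equations are coupled, and tuning one edge can destroy the paths on which another relies. For example, the identity matrix solves all the equations and carries no information.

We leave a small fraction of the edges free and solve for the others as power series. We also reserve a few *tuner* nodes, and condition on different subsets of them for different edges. This prevents most unintended cancellations, and an entropy bound controls the rest.

### 1.3 Related work

Studený [Stu05] used a counting argument to show that graphs cannot describe all discrete independence structures. Lněnička and Matúš [LM07] found all nonsingular Gaussian structures on four variables and showed that every graph has a perfect covariance matrix. Gaussian structures have no finite axiomatization [Sul09], and their combinatorial relaxations, the gaussoids, are doubly exponential in number [BK20]. The neighborhood lattice was extended to compositional graphoids in [AAZ22].

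Our upper bounds use the zero-pattern argument of Rónyai, Babai and Ganapathy [RBG01], as Nelson [Nel18] did for representable matroids. That argument immediately gives $2^{O(d^3)}$ Gaussian structures, and we claim no novelty for this consequence. Counts with cubic exponents are also known for real matroids [Alo86] and quadratic threshold functions [BV19]. The latter is the closest analogue of Theorem 3.

We use walk expansions [MJW06], perturbations of the identity [LM07, Boe20] and partial inversion [WWC06]. We are not aware of earlier matching lower bounds for Gaussian structures, or of a relation between encoding length and the number of lattices.

## 2 Preliminaries

### 2.1 Notation

**Graph notation.** Graphs have node set $[d]=\{1,\dots,d\}$, with $d\ge2$. A set $U$ is *connected* if it is nonempty and the induced graph $G[U]$ is connected. We write $\partial U$ for the nodes outside $U$ with a neighbor in $U$, and $\bar U=U\cup\partial U$. The number of connected sets is $K(G)$.

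**Subset notation.** We omit braces around singletons and write $iS$ for $\{i\}\cup S$. Submatrices are $\Sigma_{A,B}$, with $\Sigma_A=\Sigma_{A,A}$. Logarithms have base 2, and implied constants are absolute.

### 2.2 Partial orthogonality and neighborhood lattices

Let $x_1,\dots,x_d$ be vectors in a real Hilbert space with Gram matrix $\Sigma$. **We always assume $\Sigma\succ0$.** Let $P_S$ be the projection onto the span of $x_S$.

For distinct $i,j\notin S$, write $(i\perp j\mid S)$ if $x_i-P_Sx_i$ and $x_j-P_Sx_j$ are orthogonal. This is equivalent to $\det\Sigma_{iS,jS}=0$, and for Gaussian variables it is conditional independence. The set of statements that hold is the *structure* of $\Sigma$. It also determines all statements about sets of variables.

Call $S,T\subset[d]\setminus j$ equivalent if $P_Sx_j=P_Tx_j$. By [AAZ17], each equivalence class is an interval $[m,M]=\{S:m\subset S\subset M\}$. These neighborhood lattices form the *lattice decomposition* $\mathfrak T_j$, and $K_j$ denotes their number. For $S\in[m,M]$ and $i\ne j$,
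$$(j\perp i\mid S\setminus i)\iff i\in M\setminus m.\tag{1}$$
Hence the structure and the list $(\mathfrak T_1,\dots,\mathfrak T_d)$ determine each other.

### 2.3 Graphical models

The *model* of $G$ consists of all $\Sigma\succ0$ with $(\Sigma^{-1})_{ij}=0$ for distinct nonadjacent $i,j$. A member is *perfect* if $(i\perp j\mid S)$ holds exactly when $S$ separates $i$ from $j$ in $G$.

**Lemma 1.** *Let $G$ be connected.*

*(a) For a perfect member of the model, $K_j$ is the number of connected sets containing $j$.*

*(b) For any set $C$ and node $v$, the number of connected sets containing $C\cup v$ is at least $1/d$ times the number containing $C$.*

In particular, $K(G)/d\le K_j\le K(G)$ for a perfect member.

## 3 Optimal encodings

An *encoding* of a class of structures is an injective map to binary strings. If the class has $N$ members, the least possible worst-case length is $\log N$, up to one bit. We call $\log N$ the *optimal length*.

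### 3.1 Graphical models without perfectness

Let $L(G)$ be the optimal length for the structures occurring in the model of $G$.

**Theorem 1.** *Let $G$ be a connected graph with $d$ nodes, $e$ edges and minimum degree $\delta$. Then*
$$L(G)\le e\,\big(\log K(G)+3\log d\big).\tag{2}$$
*Moreover, for an absolute constant $c$:*

*(a) $L(G)\ge\big(1-c\,(d\log^2d/e)^{1/4}\big)\,e\log K(G)$;*

*(b) $L(G)\ge\big(1-c\,\delta^{-1}\log\delta\big)\,ed$, provided $\delta\ge2$.*

*Consequently, along any sequence of connected graphs with $e/(d\log^2d)\to\infty$ or $\delta\to\infty$,*
$$L(G)=(1+o(1))\;e\log K_j,$$
*where $K_j$ is the number of neighborhood lattices of any node in a perfect member of the model.*

Some condition on the degrees is necessary. A Gaussian distribution whose inverse covariance has the pattern of a forest is perfect with respect to that forest [BGM05]. So a star has $L(G)=d-1$, although $e\log K(G)\sim d^2$.

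On the other hand, a sufficiently large constant degree already forces a quadratic length. Every connected regular graph of such a degree has $L(G)=\Theta(d^2)$, while the graph itself takes $O(d\log d)$ bits.

Applying (2) and (b) to the complete graph gives the unrestricted count.

**Corollary 2.** *The number of structures of positive definite $d\times d$ matrices is $2^{d^3/2+O(d^2\log d)}$.*

Graphs on $[d]$ with a bounded number of edge types, read by any fixed separation rule, describe only $2^{O(d^2)}$ structures. The same holds for directed acyclic graphs with arbitrarily many latent and selection variables [RS02]. Each such formalism therefore covers at most a fraction $2^{-(1/2-o(1))d^3}$ of the Gaussian structures.

### 3.2 The lattice decomposition of one node

A fixed pair of nodes accounts for a fraction $1/\binom d2$ of all statements. It can nevertheless carry almost all the information.

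**Theorem 3.** *Fix distinct nodes $a,b$, and let $\Sigma$ range over positive definite $d\times d$ matrices. The number of families $\{S:(a\perp b\mid S)\}$ and the number of lattice decompositions $\mathfrak T_a$ are both $2^{d^3/2+O(d^2\log d)}$.*

### 3.3 Structures with few lattices

We now drop the graph and assume only that the lattice decompositions are small. Let $L(d,K)$ be the optimal length for structures on $[d]$ with $K_j\le K$ for every $j$.

**Theorem 4.** *For $d\le K\le2^{d-1}$, we have $L(d,K)=\Theta(d\log^2K)$. If $\log K/\log d\to\infty$ and $\log K=o(d)$, then*
$$L(d,K)=\big(\tfrac12+o(1)\big)\,d\log^2K.$$

For example, [AAZ17] considers the assumption that every regression has at most $k$ nonzero coefficients. Then $K_j\le d^k$, and the list of up to $d^{k+1}$ lattices compresses to $O(k^2d\log^2d)$ bits.

### 3.4 Computational complexity

The optimal codes above are not claimed to be efficiently decodable. The next result gives efficient queries at a greater length.

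**Proposition 5.** *Assume the generalized Riemann hypothesis for Dedekind zeta functions. For every $\Sigma\succ0$ there are a prime $p\le2^{O(d^3)}$ and a symmetric matrix $A$ over $\mathbb F_p$ such that $(i\perp j\mid S)$ holds exactly when $\det A_{iS,jS}=0$. Hence every structure has an encoding of $O(d^5)$ bits from which any statement can be decided in polynomial time.*

## 4 Discussion

The number of lattices plays two roles. Its logarithm is the number of bits that one parameter can carry (Theorem 1). Its logarithm also bounds the average number of parameters per node, after a suitable partial inversion. Together these explain the square in Theorem 4.

These are worst-case and counting statements. Almost every matrix in a graphical model, in the sense of Lebesgue measure, is perfect. Our results measure the cost of an encoding that must also be correct on the exceptional set.

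Three questions remain open here. We do not determine $L(G)$ for general graphs of bounded average degree. We do not know whether the optimal length is compatible with polynomial-time queries. We also do not know how to remove the Riemann hypothesis from Proposition 5.

## 5 Proofs of the main results

We begin with Lemma 1 and an adaptive form of the argument in [RBG01].

**Proof of Lemma 1.** (a) Given $S\subset[d]\setminus j$, let $U$ be the component of $j$ after deleting $S$. By perfectness, $(j\perp i\mid S\setminus i)$ fails exactly for $i\in\bar U\setminus j$. By (1), the lattice of $S$ is $[\partial U,[d]\setminus U]$. Every connected $U$ containing $j$ arises, by taking $S=[d]\setminus U$.

(b) Map a connected set $U\supset C$ to $U\cup P$. Here $P$ is empty if $v\in U$, and is otherwise the node set of a shortest path from $v$ to $\partial U$. This path is induced, and only its last node has neighbors in $U$. Thus $P$ consists of the nodes at distance less than $|P|$ from $v$ in $G[U\cup P]$. The image and the number $|P|<d$ determine $U$. ∎

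**Lemma 2.** *Let $\mathcal X\subset\mathbb R^m$. Suppose a deterministic procedure performs, for each $x\in\mathcal X$, at most $Q$ tests of the form "is $p(x)=0$?", with $\deg p\le D$. Suppose the next test and the decision to stop depend only on earlier answers. Then at most $(QD+1)^m$ answer sequences occur.*

*Proof.* For each sequence $\sigma$, choose a point $x_\sigma$ producing it. Let $g_\sigma$ be the product of the polynomials found nonzero, so that $g_\sigma(x_\sigma)\ne0$. Order the sequences lexicographically, with "zero" first. If $\tau<\sigma$, their first disagreement gives $g_\sigma(x_\tau)=0$. Hence the $g_\sigma$ are linearly independent. They have degree at most $QD$, which proves the bound. ∎

### 5.1 The upper bound in Theorem 1

Rescale the variables so that $\Gamma=\Sigma^{-1}$ has unit diagonal. This leaves $e$ parameters. For $U=[d]\setminus ijS$, the inverse Gram matrix of the variables outside $U$ is the Schur complement of $\Gamma_U$. Therefore
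$$(i\perp j\mid S)\iff\Gamma_{i,j}-\Gamma_{i,U}\Gamma_U^{-1}\Gamma_{U,j}=0.\tag{3}$$

Let $U'\subset U$ be such that $iU'$ is the component of $i$ in $G[iU]$. Replacing $U$ by $U'$ does not change the expression in (3). So the structure is determined by which of the minors $\det\Gamma_{iU',jU'}$ vanish, with $iU'$ connected. There are at most $d(d-1)K(G)$ such minors, each of degree less than $d$. Lemma 2 gives (2).

### 5.2 Walk series

Let $X$ be a symmetric matrix with zero diagonal, whose entries are real power series without constant term. For distinct $u,v$ and any set $W$, put $W'=W\setminus\{u,v\}$ and
$$f^W_{uv}=X_{uv}+X_{u,W'}(I-X_{W'})^{-1}X_{W',v}.$$
This is the sum of the weights of the walks from $u$ to $v$ whose interior nodes lie in $W'$. For a small numerical matrix $X$ and $\Sigma=(I-X)^{-1}$, equation (3) gives
$$f^W_{uv}=0\iff(u\perp v\mid[d]\setminus uvW).\tag{4}$$Below, $\omega$ denotes an invertible power series that may change from line to line. We repeatedly use that a product of nonzero power series is nonzero.

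**Lemma 3.** *For distinct $u,v,k$ with $k\notin W$,*
$$f^{W\cup k}_{uv}-f^W_{uv}=\omega\,f^{W\setminus v}_{uk}\,f^{W\setminus u}_{kv}.\tag{5}$$
*If $f^W_{uv}=f^{W\cup k}_{uv}=0$, then $f^W_{uk}=0$ or $f^W_{vk}=0$.*

*Proof.* Cut a walk at its first and last visits to $k$. The closed walks between these visits sum to a series with constant term 1, which gives (5).

If both terms on the left vanish, we may assume by symmetry that $f^{W\setminus v}_{uk}=0$. If $v\notin W$ we are done. Otherwise (5) shows that $f^W_{uk}-f^{W\setminus v}_{uk}$ is a multiple of $f^W_{uv}=0$. ∎

### 5.3 Tuning many edges at once

**Definition.** Let $r\ge2$. A *frame of order $r$* in $G$ consists of:

1. a nonempty set $C$, where the components of $G[C]$ are called *cores*;
2. pairwise disjoint sets $H_A\subset\partial A$ of $r+1$ *tuners*, one set for each core $A$, with union $H$;
3. pairwise disjoint sets $B_A\subset\bar A\setminus H$, one for each core;
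4. a nonempty family $\mathcal U$ of connected sets $U$ with $C\subset U\subset[d]\setminus H$.

Distinct cores satisfy $A'\cap\bar A=\emptyset$. So a node of $A$ cannot belong to $B_{A'}$ for $A'\ne A$.

**Proposition 6.** *Given a frame of order $r$, let $e'$ be the number of edges with both ends in the same set $B_A$. Then*
$$L(G)\ge\big((1-2^{2-r})e'-(r+3)d\big)\log|\mathcal U|.$$

*Proof.*

**Step 1: free edges and colors.** Delete every edge from a tuner $h\in H_A$ to a node outside $A$. It suffices to construct matrices in the model of the remaining graph.

For $h\in H_A$ and $v\in\bar A\setminus H$, choose a shortest path $P(h,v)$ among the paths from $h$ to $v$ with interior in $A$. For fixed $h$, make these choices by giving each $v$ a single predecessor. Each $P(h,v)$ is an induced path.

Let $F_A$ consist of the edges inside $B_A$ that lie on none of the chosen paths. Call the members of $F=\bigcup_AF_A$ *chords*, and call all other remaining edges *free*. Every edge of a path for core $A'$ meets $A'$, so only paths for $A$ can use edges inside $B_A$. Each tuner accounts for at most $|B_A|$ of those edges. Hence
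$$|F|\ge e'-(r+1)d.\tag{6}$$

Choose one reserved tuner $h_A\in H_A$. The $2^r$ subsets of $H_A\setminus h_A$ are the *colors* for $A$. Give each $g\in F_A$ a color $c(g)$, so that each color occurs at most
$$\big\lceil\deg_F(i)/2^{r-1}\big\rceil\tag{7}$$
times at node $i$. To do so, split $i$ into that many copies, each with at most $2^{r-1}$ chords, and greedily color the edges of the resulting graph properly. Put
$$T_g=c(g)\cup\{h_{A'}:A'\ne A\}\qquad(g\in F_A).$$

**Step 2: solving the equations.** Give each free edge $uv$ its own indeterminate $y_{uv}$. Set $X_{uv}=y_{uv}$ on free edges, and $X_{uv}=0$ on nonedges. For any choice $\mathbf U=(U_g)_{g\in F}\in\mathcal U^F$, determine the chord entries by
$$f^{U_g\cup T_g}_{ij}=0\qquad(g=ij\in F).\tag{8}$$

Each equation reads $X_{ij}=-\Phi_{ij}(X)$, where $\Phi_{ij}$ is a sum over walks of length at least two. Iteration from zero fixes one more degree in each round. So (8) has a unique solution in power series without constant term. The same reasoning gives uniqueness modulo any monomial ideal. By the analytic implicit function theorem, the solution converges near $y=0$.

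Choose a small real $y$ at which $I-X\succ0$ and none of the finitely many nonzero series $f^W_{uv}$ vanishes. This gives a structure $\mathcal I(\mathbf U)$ in the model of $G$. By (4), it records exactly which of these series are zero.

To prove that a series is nonzero, we may first set some free variables to zero. *Switching off* a node means doing this for all free edges at that node. Let $I_v$ be the ideal generated by the free variables at $v$. We need two facts.

- **(Z)** Every entry $X_{uv}$ lies in $I_v$. Indeed, every term of $\Phi_{uv}$ contains an entry at $v$, so the iteration preserves this property. In particular, a switched-off node is isolated.
- **(P)** For $h\in H_A$ and $v\in\bar A\setminus H$, the product of the variables on $P(h,v)$ has coefficient 1 in $f^A_{hv}$. To see this, set all other free variables to zero. The path is induced and consists of free edges, so (Z) makes every chord vanish.

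**Step 3: at most one exceptional color.** Fix a core $A$, a node $i\in B_A$, and a node $x\in\partial A\setminus H$ different from $i$. Switch off all nodes outside $A\cup H_A\cup\{i,x\}$.

Put $O=\{i,x\}\setminus A$. The *degree at $v$* of a monomial is its total degree in the free variables at $v$. Let $J$ be the ideal generated by the monomials of degree at least two at some node of $O$.

By (Z), a walk with an interior node in $O$ has weight in $J$. Modulo $J$, the equations (8) therefore do not depend on $\mathbf U$, and neither does their solution. Call a color $c$ *exceptional for $(i,x)$* if $f^{A\cup c}_{ix}\in J$. This notion does not depend on $\mathbf U$.

We claim that at most one color is exceptional. Suppose that two colors $c,c'$ are, with $h\in c\setminus c'$. Switch off the other tuners. Then both $f^{A\cup h}_{ix}$ and $f^A_{ix}$ lie in $J$, so (5) gives
$$f^A_{ih}\,f^{A\setminus i}_{hx}\in J.$$
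If $i\in A$, then (5) also shows that $f^A_{hx}-f^{A\setminus i}_{hx}$ is a multiple of $f^A_{ix}\in J$. In either case, $f^A_{ih}f^A_{hx}\in J$.

Now grade by the degrees at the nodes of $O$.

- If $O=\{i,x\}$, then (Z) and (P) show that the two factors have nonzero lowest components of bidegrees $(1,0)$ and $(0,1)$. Their product has a nonzero component of bidegree $(1,1)$.
- If $O=\{x\}$, their lowest degrees are 0 and 1. Their product has a nonzero component of degree 1.

Both cases contradict membership in $J$, which proves the claim.

Call $x\in\partial A\setminus H$ *good* for $g=ij\in F_A$ if $x\notin\{i,j\}$ and $c(g)$ is exceptional for neither $(i,x)$ nor $(j,x)$. By (7), the number of chords in $F_A$ for which a given $x$ is not good is at most
$$|B_A|+\sum_{i\in B_A}\big\lceil\deg_F(i)/2^{r-1}\big\rceil\le2^{2-r}|F_A|+2|B_A|.\tag{9}$$

**Step 4: what the structure reveals.** Fix a core $A$. For $U\in\mathcal U$ and $x\in\partial A\setminus H$, let $Z_x(U)$ be empty if $x\notin U$. Otherwise let it be the component of $x$ in $G[(U\setminus\bar A)\cup x]$. Since $U$ is connected,
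$$U=A\cup\bigcup_xZ_x(U).\tag{10}$$

*Claim. Let $x$ be good for $g=ij\in F_A$. If $U,U'\in\mathcal U$ satisfy $f^{U\cup T_g}_{ij}=f^{U'\cup T_g}_{ij}=0$, then $Z_x(U)=Z_x(U')$.*

Suppose not. Then some path from $x$, possibly of length zero, avoids $\bar A\setminus x$, ends in the symmetric difference $U\triangle U'$, and has its other nodes in $U\cap U'$.

Call two nodes outside $C\cup H$ *linked* if they are adjacent or are adjacent to a common core. Dropping the core nodes of the path gives a sequence $x=v_0,v_1,\dots,v_t=k$ outside $C\cup H$, with consecutive terms linked and
$$v_1,\dots,v_t\notin\bar A,\qquad v_0,\dots,v_{t-1}\in U\cap U',\qquad k\in U\triangle U'.$$
Take a shortest sequence with these properties. Its nonconsecutive terms are not linked.

If $v_{s-1}v_s$ is a free edge, put $Y_s=\emptyset$. Otherwise choose a core $A_s$ adjacent to both nodes, and put $Y_s=A_s\cup h_{A_s}$. When $v_{s-1}v_s$ is a chord, choose the core to which that chord belongs. We have $A_s\ne A$, since $v_s\notin\bar A$. By minimality, the chosen cores are distinct, and $A_s$ is adjacent to no other term of the sequence.

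Define blocks
$$V_0=A\cup H_A\cup\{i,j,x\},\qquad V_s=Y_s\cup\{v_{s-1},v_s\}\quad(1\le s\le t).$$
Set to zero every free variable whose edge is not inside a block. By (Z), a surviving chord has both ends in the union of the blocks. In fact it lies inside one block:

- A chord meeting $A\cup\{i,j\}$ belongs to $F_A$. It lies in $\bar A$, and hence in $V_0$.
- A chord meeting $A_s$ belongs to $F_{A_s}$. It avoids $i,j$ and lies in $\bar A_s$, and hence in $V_s$.
- A chord joining two terms of the sequence joins consecutive terms.

Thus the blocks form a chain, meeting at the nodes $v_0,\dots,v_{t-1}$. Put
$$W=A\cup c(g)\cup\{v_0,\dots,v_{t-1}\}\cup Y_1\cup\dots\cup Y_t.$$
The two assumed identities become $f^W_{ij}=f^{W\cup k}_{ij}=0$. By Lemma 3 and the symmetry between $i$ and $j$, we may assume $f^W_{ik}=0$. Cutting walks successively at their first and last visits to $v_0,\dots,v_{t-1}$ gives
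$$0=f^W_{ik}=\omega\,f^{A\cup c(g)}_{ix}\prod_{s=1}^tf^{Y_s}_{v_{s-1}v_s}.\tag{11}$$

We show that every factor is nonzero. The series $f^{A\cup c(g)}_{ix}$ specializes to the one considered in Step 3, which is nonzero because $x$ is good. If $Y_s=\emptyset$, the $s$th factor of the product is a free variable.

Otherwise write $u=v_{s-1}$, $v=v_s$ and $h=h_{A_s}$, and switch off everything outside $V_s$. All remaining chords belong to $F_{A_s}$, so their equations do not involve $h$. Hence $f^{A_s}_{uv}$ does not depend on the free variables at $h$. On the other hand, (5), (Z) and (P) show that
$$f^{A_s\cup h}_{uv}-f^{A_s}_{uv}=\omega\,f^{A_s}_{uh}\,f^{A_s}_{hv}$$
is a nonzero element of $I_h$. So $f^{A_s\cup h}_{uv}\ne0$. This contradicts (11) and proves the claim.

It follows that $\mathcal I(\mathbf U)$ determines $Z_x(U_g)$ whenever $x$ is good for $g$. Indeed, it equals $Z_x(U')$ for any $U'\in\mathcal U$ with $f^{U'\cup T_g}_{ij}=0$.

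**Step 5: counting.** Choose the $U_g$ independently and uniformly from $\mathcal U$. Write $\mathcal I=\mathcal I(\mathbf U)$, and let $\mathsf H$ denote Shannon entropy.

For a core $A$, list $\partial A\setminus H$ as $x_1,x_2,\dots$. For uniform $U\in\mathcal U$, put
$$\eta_l=\mathsf H\big(Z_{x_l}(U)\mid Z_{x_1}(U),\dots,Z_{x_{l-1}}(U)\big).$$
By (10), $\sum_l\eta_l=\log|\mathcal U|$. Goodness does not depend on $\mathbf U$. So for $g\in F_A$, Step 4 and the chain rule give
$$\mathsf H(U_g\mid\mathcal I)\le\sum_{l:\ x_l\text{ not good for }g}\eta_l.$$
Sum over chords and cores, using (9) and $\sum_A|B_A|\le d$:
$$\mathsf H(\mathbf U\mid\mathcal I)\le\big(2^{2-r}|F|+2d\big)\log|\mathcal U|.$$
Finally,
$$L(G)\ge\mathsf H(\mathcal I)=|F|\log|\mathcal U|-\mathsf H(\mathbf U\mid\mathcal I).$$
The proposition follows from (6). ∎

### 5.4 The lower bounds in Theorem 1

**Part (b).** By enlarging $c$, we may assume that $\delta$ is large. Kleitman and West [KW91] proved that a connected graph with minimum degree $\delta$ has a spanning tree with at least $(1-O(\delta^{-1}\log\delta))d$ leaves.

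Use the non-leaves of such a tree as a single core $A=C$. Take $r=\lceil\log\delta\rceil+2$, and let $H$ be any $r+1$ leaves. Put $B_A=[d]\setminus H$, and let $\mathcal U$ consist of all sets between $C$ and $[d]\setminus H$. Then
$$e'\ge e-(r+1)d,\qquad\log|\mathcal U|\ge\big(1-O(\delta^{-1}\log\delta)\big)d.$$
Since $e\ge\delta d/2$, Proposition 6 gives (b).

**Part (a).** Here a single core may exclude too many connected sets, so we construct a frame with several. Put
$$\kappa=\log K(G),\qquad t=\Big\lfloor\Big(\frac{e}{d\log^2d}\Big)^{1/4}\Big\rfloor,\qquad q=\Big\lceil\frac e{td}\Big\rceil.$$
We may assume that $t$ is large. Note that $q\ge t^3\log^2d$. A node together with any subset of its neighbors is connected, so $\kappa\ge2e/d\ge q$.

Call a node *heavy* if its degree is at least $2q$. At most $2qd=O(e/t)$ edges have an end that is not heavy.

*Dominating the heavy nodes.* Take a maximal family of node-disjoint stars with $q$ leaves each. Let $p$ be their number and $Y$ their union. A spanning tree containing these stars has at least $p(q-2)$ leaves. Deleting any subset of its leaves gives a connected set. Thus $p(q-2)\le\kappa$, and $|Y|=p(q+1)\le2\kappa$.

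By maximality, every heavy node outside $Y$ has more than $q$ neighbors in $Y$. A sample of $\lceil(|Y|/q)\ln d\rceil$ independent uniform nodes of $Y$ misses these neighbors with probability less than $1/d$. So some sample meets all these neighborhoods. Adding the centers of the stars gives a set $C_0$ of size
$$s=O(\kappa\log d/q)$$
such that $\bar C_0$ contains every heavy node. Give each heavy node an *anchor* in $C_0$, equal or adjacent to it.

*Joining the anchors.* Start with $C=C_0$. While two adjacent heavy nodes have anchors in different components of $G[C]$, add both nodes to $C$. Each step reduces the number of components. At the end, $|C|\le3s$ and there are at most $s$ cores.

Let $\mathcal U$ be the family of connected sets containing $C$. By Lemma 1(b), $\log|\mathcal U|\ge\kappa-3s\log d$.

*Finding tuners.* We give each core at least $t(t+1)$ *candidates*. While a core $A$ has fewer, choose $x\in\partial A$ that is not yet a candidate of any core.

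- If at least a fraction $1/d$ of the sets in $\mathcal U$ omit $x$, keep only those sets and make $x$ a candidate of $A$.
- Otherwise keep only the sets containing $x$, and add $x$ to $C$. Cores that merge pool their candidates.

The total number of missing candidates never increases, so there are at most $st(t+1)$ steps of the first kind. There are at most $d$ of the second kind, and together they reduce $|\mathcal U|$ by a factor of at most 4. Thus, throughout the process,
$$\log|\mathcal U|\ge\kappa-\big(3+t(t+1)\big)s\log d-2\ge(1-O(1/t))\kappa.\tag{12}$$
A node $x$ is always available. Otherwise every member of $\mathcal U$ would omit $\partial A$, forcing $\mathcal U=\{A\}$ and contradicting (12).

*The frame.* Let $H_A$ consist of the $t+1$ candidates of $A$ with the smallest degrees. The degrees of all tuners sum to at most $2e/t$. Let $B_A$ consist of the heavy nodes outside $H$ whose anchor lies in $A$.

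This is a frame of order $t$. Every edge between two heavy nodes outside $H$ lies inside some $B_A$, so $e'\ge(1-O(1/t))e$. Also $(t+3)d=O(e/t)$. Proposition 6 and (12) now give (a).

**The final assertion.** If $e/(d\log^2d)\to\infty$, then $\log d=o(\log K(G))$, because $\log K(G)\ge2e/d$. If $\delta\to\infty$, the spanning tree in part (b) shows that $\log K(G)\sim d$. In both cases the upper and lower bounds agree to first order, and Lemma 1 gives $\log K_j\sim\log K(G)$. ∎

### 5.5 Proof of Theorem 3

The structure determines $\mathfrak T_a$, which determines the family for $(a,b)$. By Corollary 2, it suffices to construct enough families.

Choose $n=d-O(\log d)$ with $n+2r+2\le d$, where $r=\lceil2\log n\rceil$. We may assume that $n$ is large. Put $m=\binom n2$ and $P=\lfloor2^n/n^5\rfloor$. For $S\subset[n]$, let $\phi(S)\in\{0,1\}^m$ indicate the pairs contained in $S$.

**Many spanning zero sets.** Choose $q$ uniformly from $\{0,\dots,P-1\}^m$, and put
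$$\mathcal Z=\{S:P\text{ divides }\langle q,\phi(S)\rangle\},\qquad M=\frac P{2^n}\sum_{S\in\mathcal Z}\phi(S)\phi(S)^\top.$$
Two distinct nonzero $0/1$ vectors have a $2\times2$ minor equal to $\pm1$. So the events $S\in\mathcal Z$, for $|S|\ge2$, are pairwise independent and have probability $1/P$. Smaller sets contribute nothing to $M$.

Let $B$ be the incidence matrix of pairs against elements of $[n]$. Then
$$\mathbb EM=\tfrac1{16}\big(\mathbf 1\mathbf 1^\top+BB^\top+I\big)\succeq\tfrac1{16}I,\qquad\mathbb E\|M-\mathbb EM\|_F^2\le\frac{m^2P}{2^n}\le\frac1n.$$
By Markov's inequality, $M$ is nonsingular for at least half of the vectors $q$. For each such $q$, choose $\mathcal B\subset\mathcal Z$ whose vectors $\phi(S)$ form a basis of $\mathbb R^m$.

**The Gram matrix.** Use the nodes $a,b$, a copy of $[n]$, and $2r$ auxiliary nodes. Any remaining variables are orthogonal to all others.

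On $[n]$, take the block $I+E$, where $E$ has zero diagonal and $E_{kl}=\varepsilon z_{kl}/2$ for a vector $z\in\mathbb R^m$. Make the auxiliary variables orthonormal and orthogonal to this block. Give them the weights $w_h$ listed by
$$-2^l\quad\text{and}\quad\varepsilon P2^l\qquad(0\le l<r).$$
For $k\in[n]$ and auxiliary $h$, set
$$\Sigma_{a,k}=\Sigma_{b,k}=\Sigma_{a,h}=1,\qquad\Sigma_{b,h}=w_h,\qquad\Sigma_{a,b}=0.$$
Large diagonal entries at $a$ and $b$ make $\Sigma$ positive definite.

Through binary expansion, subsets $T$ of the auxiliary nodes correspond to pairs of integers $0\le s,t<2^r$. For $S\subset[n]$, the statement $(a\perp b\mid S\cup T)$ says
$$0=\mathbf 1^\top(I+E_S)^{-1}\mathbf 1-s+\varepsilon Pt=|S|-s+\varepsilon\big(Pt-\langle z,\phi(S)\rangle\big)+\varepsilon^2\rho_S(\varepsilon,z),\tag{13}$$
where $\rho_S$ is analytic near $(0,q)$.

For $S\in\mathcal B$, take $s=|S|$ and $t=\langle q,\phi(S)\rangle/P$. Both are less than $2^r$. After division by $\varepsilon$, these $m$ equations hold at $(\varepsilon,z)=(0,q)$ and have an invertible Jacobian in $z$. They therefore have a solution $z(\varepsilon)\to q$.

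For sufficiently small $\varepsilon>0$, every triple $(S,s,t)$ satisfying (13) has $s=|S|$ and $\langle q,\phi(S)\rangle=Pt$. These triples include those for the basis $\mathcal B$. So the family for $(a,b)$ determines $q$, and there are at least
$$P^m/2=2^{d^3/2-O(d^2\log d)}$$
families. ∎

### 5.6 Proof of Theorem 4

Put $\kappa=\log K$.

**A sparse parametrization.** For $R\subset[d]$, the partial inverse $\Sigma*R$ maps $(w_R,z_{R^c})$ to $(z_R,w_{R^c})$ whenever $w=\Sigma z$. Explicitly,
$$\Sigma*R=\begin{pmatrix}\Sigma_R^{-1}&-\Sigma_R^{-1}\Sigma_{R,R^c}\\ \Sigma_{R^c,R}\Sigma_R^{-1}&\Sigma_{R^c}-\Sigma_{R^c,R}\Sigma_R^{-1}\Sigma_{R,R^c}\end{pmatrix}.$$
It is symmetric up to known signs. In each of the four blocks, an off-diagonal entry $(i,j)$ vanishes exactly when $(i\perp j\mid R\setminus\{i,j\})$. Let $G_R$ be the graph of its nonzero off-diagonal entries.

Choose $R$ uniformly. The set $R\setminus j$ falls in a lattice $[m,M]$ with probability $\pi=2^{|M\setminus m|-(d-1)}$. In that event, (1) shows that $j$ has degree $\log(1/\pi)$ in $G_R$. Its expected degree is therefore the entropy of a distribution on $K_j$ points, which is at most $\kappa$. Hence some $G_R$ has at most $d\kappa/2$ edges.

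There are at most $2^dd^{d\kappa}$ choices of such a set $R$ and graph $G_R$. Fix one. Then $A=\Sigma*R$ is described by at most $d+d\kappa/2$ real parameters.

**Few tests.** Every statement is the vanishing of a minor of $A$. To see this, take $(i\perp j\mid S)$ and put $T=(R\triangle S)\setminus\{i,j\}$. The inputs of $\Sigma*R$ and of $\Sigma*(R\triangle T)$ are both coordinate systems on $\{(z,w):w=\Sigma z\}$. So $A_T$ is invertible, and $A*T=\Sigma*(R\triangle T)$. The $(i,j)$ entry of this matrix is $\pm\det A_{iT,jT}/\det A_T$.

We now enumerate lattices as in [AAZ17]. For each $j$, repeatedly take the first set $S$ not yet covered, and determine its lattice by the $d-1$ tests in (1). This recovers the structure with at most $d(d-1)K$ tests, each of degree less than $d$. Lemma 2 gives
$$L(d,K)\le d+d\kappa\log d+\big(d+\tfrac12d\kappa\big)(\kappa+3\log d)=\tfrac12d\kappa^2+O(d\kappa\log d).$$

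**The lower bound.** Put $b=\lfloor\kappa\rfloor+1\le d$. Take block diagonal matrices with $\lfloor d/b\rfloor$ arbitrary blocks of size $b$, and make the remaining nodes isolated. Each node has at most $2^{b-1}\le K$ lattices. By Corollary 2,
$$L(d,K)\ge\lfloor d/b\rfloor\big(\tfrac12b^3-O(b^2\log b)\big).$$
For bounded $b$, use instead that each block has at least two structures. Since $\kappa\ge\log d$, both assertions follow. ∎

### 5.7 Proof of Proposition 5

We use the following theorem [Bür00, Theorem 4.1]. Consider a system of integer polynomials in $n$ variables, each of degree at most $D\ge n$ and with absolute coefficient sum at most $w$. Suppose it has a complex solution. Under the generalized Riemann hypothesis, the number of primes $p\le x$ for which it has a solution over $\mathbb F_p$ is at least
$$\pi(x)/D^{O(n)}-x^{1/2}\log(wx),$$
where $\pi(x)$ counts the primes up to $x$.

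Take as variables the entries of a symmetric matrix $A$ and one more variable $u$. Require $\det A_{iS,jS}=0$ for each statement that holds for $\Sigma$. Also require that $u$ times the product of the minors for all other statements equals 1.

The matrix $\Sigma$ gives a solution. Here $n=O(d^2)$, $D=2^{O(d)}$ and $\log w=2^{O(d)}$. The displayed bound is therefore positive for some $x=2^{O(d^3)}$. Store such a prime $p$ and a solution $A$ over $\mathbb F_p$. This takes $O(d^5)$ bits, and each statement is decided by Gaussian elimination. ∎
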